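# Robust One-Way Trading with Arbitrary Time-Varying Price Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan (2021) solved robust one-way trading under adjustable regret when all prices lie in one fixed interval. That assumption fails under holding costs, discounting or period-by-period forecasts. Here the problem is solved exactly when each period has its own arbitrary compact price set. Two univariate curves per period give the optimal policy and the regret guarantee, for every history and every level of conservatism. The best guarantee is unchanged when sales have price impact. It is not expressible by radicals in general, but a single integral approximates it with an error of sharp order. Two sharp bounds follow. If each price is known within a factor $\theta$, the fraction $(\theta-1)/(\theta\ln\theta)$ of the ex post optimum can be guaranteed. If each of $T$ prices is known within a width $w$, the largest possible minimax regret is $w(1/2-\Theta(T^{-1/2}))$, compared with less than $w/e$ for a fixed interval.

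## 1. Introduction.

One-way trading is among the few multi-stage robust optimization problems with an exact solution. A trader sells a divisible stock over $T$ periods, seeing the prices one at a time. For prices in a fixed interval $[m,M]$, El-Yaniv et al. (2001) found the competitive ratio and Wang et al. (2016) found the minimax regret. Lan (2021) unified the two by adjustable regret minimization (ARM), which compares the revenue with $\beta$ times the ex post optimum. Theorem 6 of that paper gives the optimal policy and the regret guarantee after every history. At the start the guarantee is
$$
D(\beta)=\beta(M-m)\Big(1-\frac1{\beta T}\Big)_+^T-(1-\beta)m. \tag{1}
$$

The fixed interval is a serious restriction, since storage costs, interest and seasonality move both price bounds. A falling lower bound is the main obstacle. The classical policies sell only at record prices, and keep the rest in the knowledge that it will fetch at least $m$ at the end. When the lower bound falls, keeping stock is costly, and selling only at records is no longer optimal.

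Only special time-varying cases appear to have been solved. Damaschke et al. (2009) obtain the optimal competitive ratio when the upper bound decreases and the lower bound is constant. Xu et al. (2011) allow time-dependent profit functions, but for deterministic search with a single sale. Another line lets the bounds depend on the previous price, as in Zhang et al. (2012) and the first model of Damaschke et al. (2009). Those models are not covered here. Recent work on predictions (Sun et al., 2021; Angelopoulos et al., 2024) and rate limits (Wang et al., 2025) keeps a fixed interval. So does the work on concave revenues by Lin et al. (2019) and Sun et al. (2020), where the horizon is unknown.

Prophet inequalities provide a dual view, made precise in Lemma 2. Formula (1) is dual to the inequality of Hill and Kertz (1983) for arbitrary bounded random variables. Allaart (2006) extends that inequality to discounted variables, again with a constant lower bound. With a cost per observation, Jones (1990) bounds the prophet's advantage by $1/e$ for independent variables in $[0,1]$, and Kösters (2004) treats the identically distributed case.

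This paper removes the restriction to a fixed interval. The key is to compute the stock worth keeping together with the cost of keeping it. The contributions are as follows: (i) Lan's Theorem 6 is extended to arbitrary compact price sets, with no monotonicity or convexity assumed (Theorem 1). (ii) The same guarantee is shown to be optimal under price impact (Theorem 2), which to the author's knowledge is new even for a fixed interval. (iii) An integral formula is derived that is asymptotically exact for slowly moving intervals, and it is evaluated for holding costs and discounting (Theorem 3 and Corollary 3). (iv) The best guarantees that depend only on the accuracy of the forecasts are determined (Theorem 4).

Section 2 formulates the problem and Section 3 solves it. Section 4 derives the explicit formulas and sharp bounds, and Section 5 concludes. The longer proofs are in the appendices.

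## 2. Formulations.

A trader must sell one unit in periods $t=1,\dots,T$. In period $t$ a price $p_t\in S_t$ is revealed, and then an amount $x_t$ is sold. The plan $x$ must lie in $X=\{x\ge0:\sum_t x_t=1\}$. The sets $S_t\subset\mathbb R$ are nonempty, compact and known in advance, and the uncertainty set is $\mathcal U=S_1\times\dots\times S_T$. Prices are net of costs and discounting, so they may be negative. Write
$$
m_t=\min S_t,\qquad M_t=\max S_t,\qquad \ell_t=\max_{s\ge t}m_s,\qquad U=\max_t M_t,
$$
and put $\ell_{T+1}=\ell_T$. The *fallback price* $\ell_t$ is the best price that can be secured from period $t$ on. It is nonincreasing in $t$. The ex post optimum $r^*(p)=\max_t p_t$ always lies in $I=[\ell_1,U]$.

A policy $\pi$ chooses $x_t$ from the prices seen so far and earns $r(\pi,p)=\sum_t p_tx_t$. For $\beta>0$, the best regret guarantee is
$$
D(\beta)=\inf_\pi\sup_{p\in\mathcal U}\ \beta r^*(p)-r(\pi,p).
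$$
The case $\beta=0$ is trivial, with $D(0)=-\ell_1$. The minimax regret is $D(1)$. If $\ell_1>0$, the competitive ratio $\gamma^*=\sup_\pi\inf_p r(\pi,p)/r^*(p)$ is the largest $\beta$ with $D(\beta)\le0$.

Let $h_t$ be the history before period $t$. It determines the remaining stock $q_t$, the revenue so far $r_t$, and the *record* $\hat p_t=\max(\ell_1,p_1,\dots,p_{t-1})$. Note that $\hat p_{T+1}=r^*(p)$. As in Lan (2021), the guarantees after a history are
$$
D_T(h_{T+1};\beta)=\beta\hat p_{T+1}-r_{T+1},\qquad
D_{t-1}(h_t;\beta)=\max_{p_t\in S_t}\ \min_{0\le x_t\le q_t}D_t(h_{t+1};\beta),
$$
with $x_T=q_T$ forced, and $D(\beta)=D_0(h_1;\beta)$. The proof of Theorem 1 shows that these extrema are attained.

Two standard facts will be needed.

**Lemma 1.** *If each $S_t$ is replaced by a compact set within Hausdorff distance $\varepsilon$, then $D(\beta)$ changes by at most $(1+\beta)\varepsilon$.*

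*Proof:* Run a policy for one instance on the other, feeding it a nearest admissible price in each period. The revenue and the ex post optimum each change by at most $\varepsilon$. ∎

**Lemma 2.** *With $\sigma$ ranging over stopping times of the price sequence,*
$$
D(\beta)=\sup\Big\{\beta\,\mathbb E\,r^*(p)-\sup_\sigma\mathbb E\,p_\sigma\Big\},
$$
*where the outer supremum is over finitely supported distributions on $\mathcal U$.*

*Proof:* As observed by El-Yaniv et al. (2001), policies are mixtures of stopping rules. A policy earns $\int_0^1p_{\sigma_u}du$, where $\sigma_u=\min\{t:x_1+\dots+x_t\ge u\}$. Conversely, the stopping probabilities of a mixture form a policy. This gives "$\ge$", and the minimax theorem for matrix games gives equality when all $S_t$ are finite. In general, apply this to finite $\varepsilon$-nets of the $S_t$ and use Lemma 1. ∎

## 3. Theoretical Analysis.

### 3.1. Exact Solution.

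Define functions on $I$ by $A_{T+1}(y)=y$, $B_{T+1}(y)=0$ and, for $t=T,\dots,1$,
$$
A_t(y)=A_{t+1}(y)+(\ell_t-\ell_{t+1})B_{t+1}(y), \tag{2}
$$
$$
B_t(y)=\max\Big\{B_{t+1}(y),\ \sup_{p\in S_t,\ p>y}\Big[B_{t+1}(p)+\frac{A_t(p)-A_t(y)}{p-\ell_t}\Big]\Big\}, \tag{3}
$$
where an empty supremum is ignored. Neither function depends on $\beta$. The quantity $\beta B_t(y)$ is the stock worth carrying into period $t$ when the record is $y$. The function $A_t$ adds to the record the cost of carrying such stock while the fallback price declines.

**Lemma 3.** *The functions $A_t$ and $B_t$ are continuous, $A_t$ is nondecreasing, and $B_t$ is nonincreasing with $B_t(U)=0$ and $B_t\le T+1-t$. For $y\le z$ in $I$,*
$$
(y-\ell_t)\big(B_t(y)-B_t(z)\big)\le A_t(z)-A_t(y). \tag{4}
$$

The proof is in Appendix A. By the lemma,
$$
P_t(q)=\min\{y\in I:\beta B_t(y)\le q\}
$$
is well defined for $q\ge0$. Let $R_t=r_t+\ell_tq_t$ be the revenue that can be secured after $h_t$.

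**Theorem 1.** *For arbitrary nonempty compact price sets, every $\beta>0$ and every history $h_t$,*
$$
D_{t-1}(h_t;\beta)=\beta A_t\big(\max(\hat p_t,P_t(q_t))\big)-R_t. \tag{5}
$$
*An optimal policy $\pi^*$ sells $q_t-q^*_{t+1}$ in period $t$, where*
$$
q^*_{t+1}=\begin{cases}\min\big(q_t,\ \beta B_{t+1}(\hat p_{t+1})\big)&\text{if }p_t\ge\ell_t,\\ q_t&\text{if }p_t<\ell_t.\end{cases} \tag{6}
$$

The proof is in Appendix B. Since $\beta$ only scales the curves in (6), a larger $\beta$ keeps at least as much stock after the same history. Thus the monotone control of conservatism in Lan's Corollary 3 holds for all price sets. The next corollary gives the competitive ratio, and also the optimal performance guarantee that Lan uses to choose $\beta$.

**Corollary 1.** *The best regret guarantee is $D(\beta)=\beta A_1(P_1(1))-\ell_1$. If $\ell_1>0$, then*
$$
1/\gamma^*=\min_{y\in I}\max\{A_1(y)/\ell_1,\ B_1(y)\}.
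$$
*For $r\in I$,*
$$
\sup_{\beta>0}\big(\beta r-D(\beta)\big)=\ell_1+\sup_{y:\,B_1(y)>0}\frac{(r-A_1(y))_+}{B_1(y)},
$$
*where an empty supremum is $0$.*

*Proof:* The first formula is (5) at $t=1$. It says that $D(\beta)+\ell_1$ is the minimum of $\beta A_1(y)$ subject to $\beta B_1(y)\le1$. So $D(\beta)\le0$ if and only if some $y$ has $\beta B_1(y)\le1$ and $\beta A_1(y)\le\ell_1$, which gives $\gamma^*$.

For the last formula, maximize $\beta(r-A_1(y))$ over $\beta$ with $y$ fixed. A point with $B_1(y)=0$ contributes nothing. Indeed, it has $B_t(y)=0$ and $A_t(y)=y$ for all $t$, so (3) forces $y=U\ge r$. ∎

The previously solved cases have a constant lower bound. In that case the recursion can be unrolled for arbitrary upper bounds.

**Corollary 2.** *If $S_t=[m,M_t]$, then $A_t(y)=y$ and $D(\beta)=\beta K-(1-\beta)m$, where*
$$
K=\sup_{x\in X}\ \min_{t:\,x_t>0}\ (M_t-m)\prod_{s\le t}(1-x_s/\beta)_+ .
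$$
*If all $M_t$ equal $M>m$, then with $n=T+1-t$,*
$$
B_t(y)=n\Big(1-\Big(\frac{y-m}{M-m}\Big)^{1/n}\Big),\qquad P_t(q)=m+(M-m)\Big(1-\frac q{\beta n}\Big)_+^n. \tag{7}
$$

*Proof:* By (2), $A_t(y)=y$. By (3), $B_t(y)$ is the supremum of $\sum_i(y_i-y_{i-1})/(y_i-m)$ over chains $y=y_0<y_1<\dots<y_k$ with $y_i\le M_{t_i}$ and $t\le t_1<\dots<t_k$. For equal upper bounds, the inequality of arithmetic and geometric means gives (7).

In general, take $t=1$ and $y>m$. Put $x_{t_i}=\beta(y_i-y_{i-1})/(y_i-m)$, and $x_s=0$ in the other periods. Then $y-m=(y_i-m)\prod_{s\le t_i}(1-x_s/\beta)$, and this relation recovers the chain from $x$. Hence $\beta B_1(y)$ is the supremum of $\sum_sx_s$ over all $x\ge0$ such that
$$
y-m\le(M_t-m)\prod_{s\le t}(1-x_s/\beta)_+\quad\text{whenever }x_t>0 .
$$
Rescaling $x$ shows that $\beta B_1(y)>1$ if $y-m<K$, and $\beta B_1(y)\le1$ if $y-m>K$. Thus $P_1(1)=m+K$. ∎

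With (7), Theorem 1 is exactly Lan's Theorem 6. For nonincreasing $M_t$, the minimum in $K$ is attained at the last sale, so $K=\max_{n\le T}(M_n-m)(1-1/(\beta n))_+^n$. This is the case studied by Damaschke et al. (2009) and, in dual form, by Allaart (2006).

A small example shows what changes when the lower bound falls. Let $S_1=\{2\}$, $S_2=\{1,4\}$, $S_3=\{0,3\}$ and $\beta=1$. Then $B_2(2)=5/9$, $B_3(2)=1/3$ and $D(1)=8/9$. The optimal policy sells $4/9$ at the price $2$. If the price drops to $1$, it sells a further $2/9$ and keeps $1/3$. By contrast, a policy that keeps $s$ after period 1 and refuses to sell at the price $1$ has worst regret at least $\max(2-2s,2s)\ge1$.

### 3.2. Computation.

If the sets $S_t$ contain $N$ distinct prices in total, (2) and (3) give the exact optimal policies for all $\beta$ in $O(TN^2)$ arithmetic operations. For general sets, round the prices to a grid of mesh $\varepsilon$. By Lemma 1 and its proof, the resulting policy is within $2(1+\beta)\varepsilon$ of optimal, whatever the horizon.

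The recursion cannot be replaced by a formula in radicals such as (1).

**Proposition 1.** *Let $T=6$, $S_1=[3,48]$, $S_2=[2,48]$ and $S_t=[0,48]$ for $t\ge3$. For rational $\beta\in(0,1/6]$, the number $D(\beta)$ is not expressible by radicals over $\mathbb Q$.*

*Proof:* Write $p=3z^4$ with $z\in[1,2]$. Applying (7) to the last four periods gives $B_3(p)=4-2z$, so $A_2(p)=3z^4+8-4z$ and $A_2(3)=7$. By (3),
$$
B_2(3)=\max_{1\le z\le2}\Big[5-2z+\frac{3-4z}{3z^4-2}\Big].
$$
The bracket has derivative $-6z^3Q(z)/(3z^4-2)^2$, where $Q(z)=3z^5-10z+6$. The maximum is at the unique root $\zeta$ of $Q$ in $(1,2)$, and it equals $5-5\zeta/2$. Since $B_1\le6$, there is $P_1(1)=3$, and so $D(\beta)=\beta(12-5\zeta/2)-3$.

The quintic $Q$ is irreducible by Eisenstein's criterion at $2$, and it has exactly three real roots. Its Galois group is therefore the full symmetric group, which is not solvable. ∎

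### 3.3. Price Impact.

Suppose now that period $t$ reveals a nonincreasing marginal price curve $\rho_t:[0,1]\to S_t$, and that selling $x_t$ earns $\int_0^{x_t}\rho_t$. The ex post optimum is the best revenue over $X$ for the realized curves. It may now be spread over many periods.

**Theorem 2.** *With price impact, the best regret guarantee is still $\beta A_1(P_1(1))-\ell_1$.*

*Proof:* Constant curves are allowed, so the guarantee cannot be smaller. To attain it, label the stock by $\omega\in[0,1]$ and let each label run $\pi^*$ on its own price path, built as follows.

In period $t$, order the labels by increasing record $\hat p_t(\omega)$, breaking ties by $\omega$. Let $\kappa_t(\omega)$ be the measure of the labels preceding $\omega$. This is the usual rearrangement map, and it is uniformly distributed on $[0,1]$ (Ryff, 1970). Give label $\omega$ the price $p_t(\omega)=\rho_t(\kappa_t(\omega))\in S_t$, and let $x_t(\omega)$ be its sale under $\pi^*$. The trader sells $x_t=\int x_t(\omega)\,d\omega$, so $x\in X$. Since $0\le x_t(\omega)\le1$ and $\rho_t$ is the nonincreasing rearrangement of $p_t(\cdot)$,
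$$
\int_0^{x_t}\rho_t\ \ge\ \int p_t(\omega)x_t(\omega)\,d\omega .
$$
By Theorem 1, the total revenue is therefore at least $\beta\int\hat p_{T+1}(\omega)\,d\omega-D(\beta)$.

Fix $y\ge\ell_1$ and let $\mu_t(y)$ be the measure of $\{\rho_t>y\}$. The labels with $p_t(\omega)>y$ form an initial segment of the order, of measure $\mu_t(y)$. Those with $\hat p_t(\omega)>y$ form a final segment. By induction on $t$, the set $\{\hat p_{T+1}>y\}$ has measure $\min(1,\sum_t\mu_t(y))$. No plan sells more than this amount at marginal prices above $y$. Integrating over $y\ge\ell_1$ shows that $\int\hat p_{T+1}(\omega)\,d\omega$ is at least the ex post optimum. ∎

All the values and bounds for $D(\beta)$ below therefore hold with price impact as well.

## 4. Holding Costs, Discounting and Forecasts.

### 4.1. Analytic Solution.

For a level $y\in(\ell_1,U]$, let $\tau(y)=\max\{t:M_t\ge y\}$ be the last period in which it can be reached. Let $f(y)=\ell_{\tau(y)}$ be the fallback price at that time. The function $f$ is nondecreasing and at most $\ell_1$. Define
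$$
H(v)=v+\int_v^U\frac{v-f(y)}{y-f(y)}\,dy,\qquad \bar D(\beta)=\max_{v\in I}\ \beta H(v)-v. \tag{8}
$$
The integrand lies in $[0,1]$ and is nonincreasing in both $y$ and the value $f(y)$. The function $H$ is continuous and concave, because
$$
H(v)=\ell_1+\int_I\min\Big(1,\frac{v-f(y)}{y-f(y)}\Big)\,dy .
$$

**Theorem 3.** *For all price sets, $D(\beta)\le\bar D(\beta)$. If the $S_t$ are intervals whose endpoints change by at most $\eta$ per period, then for every integer $1\le n\le T$,*
$$
D(\beta)\ \ge\ \bar D(\beta)-\frac{\beta(U-\ell_1)}n-2(1+\beta)(n+1)\eta. \tag{9}
$$

The proof is in Appendix C. The upper bound adapts the level-by-level hedging of a running maximum (Hobson, 1998; Acciaio et al., 2013) by giving each level its own deadline. The lower bound chains together the climb-or-crash martingales of Dubins and Pitman (1980) and Hill and Kertz (1983).

If the bounds are sampled from fixed Lipschitz curves, monotone or not, then $\eta=O(1/T)$ and the error in (9) is $O(T^{-1/2})$. Two such cases are evaluated next, with $W$ denoting the Lambert function.

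**Corollary 3.** *(i) Let $S_t=[m,M]-C(M-m)(t-1)/T$, where $C\in[0,1]$ measures the total holding cost. Then*
$$
\lim_{T\to\infty}D(1)=(M-m)\big(e^{C-1}-C^2/2\big).
$$
*(ii) Let $S_t=\delta^{(t-1)/T}[m,\theta m]$, where $m>0$, $\theta>1$, and $\delta\in[1/\theta,1]$ is the total discount factor. With $\xi=\frac{\theta(1-\delta)}{\delta(\theta-1)}$,*
$$
\lim_{T\to\infty}\frac1{\gamma^*}=1+W\big((\theta-1)e^{\xi-1}\big)-\xi+\frac\theta{\theta-1}\ln\frac1\delta .
$$

*Proof:* Normalize $[m,M]=[0,1]$ in (i) and $m=1$ in (ii). Then $f$ converges uniformly to $f_\infty(y)=\max(y-1,-C)$ and $f_\infty(y)=\max(y/\theta,\delta)$, respectively. Replacing $f$ by $f_\infty$ changes the integrand in (8) by at most $\min(1,\|f-f_\infty\|_\infty/(y-v))$. So $H$ converges uniformly to the concave function $H_\infty$ defined by $f_\infty$. By Theorem 3, $D(\beta)\to\max_v(\beta H_\infty(v)-v)$.

(i) For $v\le1-C$,
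$$
H_\infty(v)-v=-(v+C)\ln(v+C)+vC+C^2/2 .
$$
This is stationary at $v=e^{C-1}-C\in[0,1-C]$, where it has the stated value.

(ii) The limit of $D(\beta)$ is strictly increasing in $\beta$, so $1/\gamma^*\to\max_vH_\infty(v)/v$. For $v\le\theta\delta$,
$$
H_\infty(v)=v+(v-\delta)\ln\frac{\delta(\theta-1)}{v-\delta}+\frac\theta{\theta-1}\Big(v\ln\frac1\delta-1+\delta\Big).
$$
With $v=\delta(1+u)$, the tangency condition $H_\infty(v)=vH_\infty'(v)$ becomes $ue^u=(\theta-1)e^{\xi-1}$. Its solution has $u\le\theta-1$ because $\xi\le\theta$. It has $u\ge1/\delta-1=(\theta-1)\xi/\theta$ because $\xi/\theta\le e^{\xi/\theta-1}$. Hence $v\in[1,\theta\delta]$, and by concavity the maximal ratio is $H_\infty'(v)$, which is the stated value. ∎

For the range $[60,120]$ of Lan's numerical study, the limiting minimax regret is $22.07$, $28.89$ and $30$ at $C=0$, $1/2$ and $1$. The limiting competitive ratio is $0.782$, $0.726$ and $0.721$ at $\delta=1$, $2/3$ and $1/2$.

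### 4.2. Sharp Guarantees.

The cases $C=1$ and $\delta=1/\theta$ are asymptotically the worst among all forecasts of the same accuracy, however those forecasts move over time.

**Theorem 4.** *i. If $M_t-m_t\le w$ for all $t$, then*
$$
D(\beta)\le\begin{cases}(\beta-1)\ell_1+w\beta/2&\text{if }\beta\le1,\\ (\beta-1)(\ell_1+w)+w/(2\beta)&\text{if }\beta\ge1.\end{cases}
$$
*For every $\beta$, $w$ and $\ell_1$, no smaller bound holds for all such instances.*

*ii. If $m_t>0$ and $M_t\le\theta m_t$ for all $t$, where $\theta>1$, then*
$$
\gamma^*\ge\frac{\theta-1}{\theta\ln\theta}.
$$
*For every $\theta$, no larger bound holds for all such instances.*

*iii. Let $\Gamma_T$ be the supremum of $D(1)$ over all $T$-period instances with $M_t-m_t\le1$ for all $t$. Then*
$$
\frac12-\frac{13}{\sqrt T}\ \le\ \Gamma_T\ \le\ \frac12-\frac1{2176\sqrt T}.
$$

*Proof:* i. The case $w=0$ is trivial. Adding $b$ to all prices adds $(\beta-1)b$ to $D(\beta)$, so after scaling take $\ell_1=0$ and $w=1$. Then $U\le1$ and $f(y)\ge m_{\tau(y)}\ge y-1$. Hence
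$$
H(v)\le v+\int_v^1(v-y+1)\,dy=1-(1-v)^2/2 .
$$
Maximizing $\beta(1-(1-v)^2/2)-v$ over $[0,1]$ and using Theorem 3 gives the bound. The right side above is $H_\infty$ for $C=1$ in the proof of Corollary 3, so the bound is approached as $T\to\infty$.

ii. Take $\ell_1=1$. Then $U\le\theta$ and $f(y)\ge y/\theta$, so for $v\ge1$,
$$
\frac{H(v)}v\le\frac\theta{\theta-1}\Big(\ln\theta-\ln v+1-\frac1v\Big)\le\frac{\theta\ln\theta}{\theta-1}.
$$
Thus $D(\beta)\le\bar D(\beta)\le0$ at $\beta=(\theta-1)/(\theta\ln\theta)$. Sharpness is Corollary 3(ii) with $\delta=1/\theta$, where $\xi=\theta$.

iii. Take $S_t=[0,1]-(t-1)/T$. Then $y-1\le f(y)\le\min(0,y-1+1/T)$, so
$$
\bar D(1)\ge H(0)\ge\int_0^1(-f(y))\,dy\ge\frac12-\frac1T .
$$
Now (9) with $n=\lceil\sqrt T/2\rceil$ gives $D(1)\ge1/2-4/\sqrt T-9/T$, which implies the lower bound. The upper bound is proved in Appendix D. ∎

The numerical constants in part iii have not been optimized. The instance in its proof has $\bar D(1)-D(1)\ge1/(2176\sqrt T)-1/T$, so the error order $T^{-1/2}$ in Theorem 3 cannot be improved. The factor $\theta\ln\theta/(\theta-1)$ in part ii is the one familiar from randomized geometric rounding.

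The theorem also yields a prophet inequality. Since $\pi^*$ is a mixture of stopping rules, arbitrarily dependent variables $Y_t\in[0,1]$ and any observation cost $c\ge0$ satisfy
$$
\mathbb E\max_{t\le T}(Y_t-ct)-\sup_\sigma\mathbb E(Y_\sigma-c\sigma)\le\frac12 .
$$
By Lemma 2 and part iii, the constant $1/2$ is the best possible over all $T$ and $c$. It is the counterpart, for dependent variables, of the bound $1/e$ of Jones (1990).

## 5. Conclusion.

One-way trading under the ARM criterion is solved for every product of compact price sets, with or without price impact. The optimal policy keeps stock according to curves that are computed once and scaled by $\beta$. A falling lower bound adds a carrying cost to the benchmark and can force sales at non-record prices. For intervals of width $w$, it raises the worst minimax regret over long horizons from $w/e$ to $w/2$.

Two questions remain. If the admissible prices depend on past prices, Theorem 1 applied to an enclosing product gives a valid guarantee, but not necessarily the best one. Also, the coefficient of $T^{-1/2}$ in Theorem 4(iii) is not determined.

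## Appendix A. Proof of Lemma 3

All claims are clear for $T+1$. Assume them for the indices above $t$, and let $y\le z$. Subtracting $(\ell_t-\ell_{t+1})(B_{t+1}(y)-B_{t+1}(z))$ from both sides of (4) for $t+1$ gives
$$
0\le(y-\ell_t)\big(B_{t+1}(y)-B_{t+1}(z)\big)\le A_t(z)-A_t(y). \tag{10}
$$
So $A_t$ is nondecreasing. Also $A_t(y)-y=\sum_{s>t}(\ell_{s-1}-\ell_s)B_s(y)$ is nonincreasing, so $A_t$ is 1-Lipschitz. The quotient in (3) therefore lies in $[0,1]$, and $B_{t+1}\le B_t\le B_{t+1}+1$. Clearly $B_t(U)=0$.

Call the terms maximized in (3) *candidates*. Each candidate for $B_t(z)$ is at most the corresponding candidate for $B_t(y)$. Hence $B_t$ is nonincreasing.

Inequality (4) is trivial if $y=\ell_t$. Otherwise put $d=A_t(z)-A_t(y)$. It suffices to show that each candidate for $B_t(y)$ is at most $B_t(z)+d/(y-\ell_t)$.

- For the candidate $B_{t+1}(y)$, this follows from (10).
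- A candidate with $p>z$ exceeds the corresponding candidate for $B_t(z)$ by $d/(p-\ell_t)$.
- For $y<p\le z$, (10) applied to the pair $(p,z)$ gives $B_{t+1}(p)\le B_{t+1}(z)+(A_t(z)-A_t(p))/(p-\ell_t)$. So the candidate is at most $B_{t+1}(z)+d/(p-\ell_t)$.

This proves (4), which implies that $B_t$ is continuous on $(\ell_1,U]$. Each candidate for $B_t(\ell_1)$ is the limit of the corresponding candidates as $y\downarrow\ell_1$. Together with monotonicity, this gives continuity at $\ell_1$. ∎

## Appendix B. Proof of Theorem 1

Allow stock left after period $T$ to be paid $\ell_{T+1}=m_T$ per unit. This changes no guarantee, since $p_T\ge m_T$, and (6) leaves no such stock. Then (5) holds for $T+1$, because $P_{T+1}\equiv\ell_1$.

Assume (5) for $t+1$. Write $q=q_t$ and $p=p_t$, and put
$$
g=\max(\hat p_t,P_{t+1}(q)),\qquad a=\max(\hat p_t,P_t(q)).
$$
Since $B_t\ge B_{t+1}$, there is $a\ge g$.

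*The trader's problem.* Let $k=\max(\hat p_t,p)$. Keeping $s\in[0,q]$ gives $D_t(h_{t+1};\beta)=\phi(s)-r_t-pq$, where
$$
\phi(s)=\beta A_{t+1}(z(s))+(p-\ell_{t+1})s,\qquad z(s)=\max(k,P_{t+1}(s)).
$$
The function $z(s)$ is nonincreasing.

If $p<\ell_t$, then $m_t<\ell_t$, so $\ell_{t+1}=\ell_t$, $A_{t+1}=A_t$ and $k=\hat p_t$. Both terms of $\phi$ are nonincreasing. Hence $s=q$ is optimal, and $z(q)=g=\max(g,p)$.

Now let $p\ge\ell_t$. For $s\ge\beta B_{t+1}(k)$ there is $z(s)=k$, and $\phi$ is nondecreasing. For $s\le\beta B_{t+1}(k)$, continuity gives $s=\beta B_{t+1}(z(s))$. By (2), it follows that
$$
\phi(s)=\beta\big[A_t(z(s))+(p-\ell_t)B_{t+1}(z(s))\big].
$$
Since $p\le k$, (10) shows that $A_t(z)+(p-\ell_t)B_{t+1}(z)$ is nondecreasing in $z\ge k$. So $\phi$ is nonincreasing on this range. Hence $s^*=\min(q,\beta B_{t+1}(k))$ is optimal, and $z(s^*)=\max(g,p)$.

This proves (6). In both cases $\min_sD_t(h_{t+1};\beta)=G(p)-R_t$, where
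$$
G(p)=\beta A_t(\max(g,p))+(p-\ell_t)_+\big[\beta B_{t+1}(\max(g,p))-q\big].
$$

*The adversary's problem.* The function $G$ is continuous, so it attains its maximum on $S_t$. It remains to show that this maximum is $\beta A_t(a)$.

The bracket in $G$ is nonpositive because $g\ge P_{t+1}(q)$. Thus $G(p)\le\beta A_t(a)$ for $p\le a$. For $p\in S_t$ with $p>a$, (3) gives
$$
q\ \ge\ \beta B_t(a)\ \ge\ \beta B_{t+1}(p)+\beta\,\frac{A_t(p)-A_t(a)}{p-\ell_t},
$$
which rearranges to $G(p)\le\beta A_t(a)$.

If $a=g$, then $G(m_t)=\beta A_t(a)$, because $m_t\le\ell_t\le g$. If $a>g$, then $a=P_t(q)$, and every $y\in(g,a)$ satisfies $\beta B_t(y)>q\ge\beta B_{t+1}(y)$. By (3), some $p\in S_t$ with $p>y$ then satisfies
$$
\beta B_{t+1}(p)+\beta\,\frac{A_t(p)-A_t(y)}{p-\ell_t}>q,
$$
that is, $G(p)>\beta A_t(y)$. Letting $y\uparrow a$ gives $\max_{S_t}G\ge\beta A_t(a)$. Hence (5) holds for $t$. ∎

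## Appendix C. Proof of Theorem 3

If $U=\ell_1$, then $D(\beta)=\bar D(\beta)=(\beta-1)\ell_1$. Assume $U>\ell_1$.

*Upper bound.* Let $b(v)=\int_v^Udy/(y-f(y))$, and let $v$ be the least point of $I$ with $\beta b(v)\le1$. Then $v=\ell_1$ or $\beta b(v)=1$.

Assign a parcel of size $\beta\,dy/(y-f(y))$ to each level $y\in(v,U]$. Sell it in the first period with $p_t\ge y$. If no such period has occurred by $\tau(y)$, sell it in the first period $s\ge\tau(y)$ with $m_s=f(y)$. Sell the unassigned stock $1-\beta b(v)$ in a period with $m_s=\ell_1$.

A parcel fetches at least $y$ per unit if $y\le r^*(p)$, and at least $f(y)$ otherwise. The unassigned stock fetches at least $\ell_1(1-\beta b(v))=v(1-\beta b(v))$. So the revenue is at least
$$
v(1-\beta b(v))+\beta\int_v^U\frac{f(y)}{y-f(y)}\,dy+\beta(r^*(p)-v)_+\ \ge\ \beta r^*(p)-\big(\beta H(v)-v\big).
$$
Hence $D(\beta)\le\bar D(\beta)$.

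*Lower bound for blocks.* Suppose first that the horizon consists of blocks of at least $n$ periods, with one interval used throughout each block. Then $\ell_t$ is also constant on each block. Fix $v\in(\ell_1,U)$, and put $\Delta=(U-v)/n$ and $y_i=v+(i-1)\Delta$ for $1\le i\le n$.

Construct a martingale with $Z_0=v$ as follows. Call period $t$ *active* if it is the $i$th period of its block for some $i\le n$, and both $y_i\le M_t$ and $Z_{t-1}\le y_i$ hold. In an active period, draw $Z_t\in\{\ell_t,y_i\}$ with conditional mean $Z_{t-1}$. In any other period, put $Z_t=Z_{t-1}$. Set $p_t=y_i$ if the period is active and $Z_t=y_i$, and $p_t=m_t$ otherwise.

By induction $Z_t\ge\ell_t$, so the draws are possible. Also $p_t\in S_t$ and $p_t\le Z_t$. Optional stopping gives $\mathbb E\,p_\sigma\le v$ for every stopping time $\sigma$.

The first active period has price $y_1=v$, so $r^*(p)\ge v$. Next, $Z$ skips no grid level. To see this, let $t$ be the $j$th period of a block, with $2\le j\le n$ and $y_j\le M_t$. The preceding period leaves $Z$ at $\ell_t$, at $y_{j-1}$, or at a value of at least $y_j$. From $\ell_t$ it cannot move in period $t$. So $Z$ can rise to $y_j$ only from $y_{j-1}$.

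Fix $2\le i\le n$. Stop $Z$ when it first reaches $y_i$, or at the $i$th period of the block containing $\tau(y_i)$, whichever comes first. The stopped value is $y_i$ or $f(y_i)$, and in the first case the price $y_i$ has occurred. With $\psi(y)=(v-f(y))/(y-f(y))$, optional stopping gives $\mathbb P(r^*(p)\ge y_i)\ge\psi(y_i)$. Since $\psi$ is nonincreasing and at most $1$,
$$
\mathbb E\,r^*(p)\ \ge\ v+\Delta\sum_{i=2}^n\psi(y_i)\ \ge\ H(v)-\Delta .
$$
Lemma 2 and the continuity of $H$ give $D(\beta)\ge\bar D(\beta)-\beta(U-\ell_1)/n$.

*Lower bound in general.* Split the horizon into blocks of lengths between $n$ and $2n-1$. Replace each interval by the smallest interval containing all those in its block. Each endpoint moves by at most $2(n-1)\eta$, so $U-\ell_1$ grows by at most $4n\eta$. The replacement enlarges $I$ and does not increase $f$, so it does not decrease $\bar D(\beta)$. The block bound and Lemma 1 give
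$$
D(\beta)\ge\bar D(\beta)-\frac{\beta(U-\ell_1)}n-4\beta\eta-2(1+\beta)(n-1)\eta,
$$
which implies (9). ∎

## Appendix D. Proof of the Upper Bound in Theorem 4(iii)

The idea is that prices must climb slowly to avoid overshooting levels, yet quickly enough to meet the deadlines. They cannot do both within $T$ periods.

Translate so that $\ell_1=0$. Then $r^*(p)\in[0,1]$. Fix a finitely supported price distribution and let $v=\sup_\sigma\mathbb E\,p_\sigma\in[0,1]$. Let $Z$ be the martingale part of the Snell envelope of the prices. It has mean $v$ and satisfies $Z_t\ge\max(p_t,\ell_t)$.

For $y\in[0,1]$ let $d(y)=\max\{t:\ell_t\ge y-1\}$, which is nonincreasing in $y$. Let $\sigma_y$ be the smaller of $d(y)$ and the first time that $Z_t\ge y$. Define
$$
F_y=\{Z_{\sigma_y}\ge y\},\qquad L_y=Z_{\sigma_y}-(y-1)-\mathbf 1_{F_y}\ \ge0,\qquad \Lambda=\int_0^1\mathbb E L_y\,dy .
$$
If $p_t\ge y$, then $\ell_t\ge y-1$, so $t\le d(y)$ and $F_y$ occurs. Optional stopping gives $\mathbb P(F_y)=v-y+1-\mathbb EL_y$, and therefore
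$$
\mathbb E\,r^*(p)-v\le\tfrac12-\Lambda .
$$
By Lemma 2, it suffices to show that $\Lambda\ge1/(2176\sqrt T)$. Since $\mathbb EL_y\ge(v-y)_+$, there is $\Lambda\ge v^2/2$. So assume $v\le1/8$.

Put $\varepsilon=1/(8\sqrt T)$. For $y\in[3/4,1]$ define
$$
N_y=\{Z_t<\tfrac12\text{ for all }t\le d(y)\},\qquad E_y=N_y\cap F_{y-\varepsilon},\qquad k(y)=d(y-\varepsilon)-d(y).
$$
Up to time $d(y)$ the martingale $Z+1/4$ is nonnegative. Doob's maximal inequality gives $\mathbb P(N_y)\ge1-(3/8)/(3/4)=1/2$. On $N_y$ there is $\sigma_{y-\varepsilon}\ge d(y)$, so
$$
\mathbb E[Z_{\sigma_{y-\varepsilon}};N_y]=\mathbb E[Z_{d(y)};N_y]\ge(y-1)\mathbb P(N_y).
$$
By the definition of $L_{y-\varepsilon}$, it follows that
$$
\mathbb P(E_y)\ge\varepsilon/2-\mathbb EL_{y-\varepsilon}. \tag{11}
$$

Let $Y=\int_{1/2}^{5/8}L_z\,dz$, so that $\mathbb EY\le\Lambda$. On $E_y$, every level $z\in[1/2,5/8]$ is first reached in one of the $k(y)$ periods after $d(y)$, and no later than $d(z)$. These periods split $[1/2,5/8]$ into at most $k(y)$ intervals. On each of them $L_z$ is nonnegative and affine with slope $-1$, so its integral is at least half the squared length. By the Cauchy–Schwarz inequality,
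$$
Y\ge\frac1{128\,k(y)}\quad\text{on }E_y. \tag{12}
$$

Since $\int_{3/4}^1k(y)\,dy\le\varepsilon T$, the set $J=\{y\in[3/4,1]:k(y)\le\sqrt T\}$ has measure at least $1/8$. If $y'\le y-\varepsilon$, then $F_{y-\varepsilon}$ and $N_{y'}$ are disjoint, and hence so are $E_y$ and $E_{y'}$. On each sample path, the set of $y$ for which $E_y$ occurs thus has measure at most $\varepsilon$. Together with (12), this gives
$$
\int_J\mathbf 1_{E_y}\,dy\le\varepsilon\cdot128\sqrt T\,Y=16Y .
$$
Taking expectations and using (11) gives $\varepsilon/16-\Lambda\le16\Lambda$. Hence $\Lambda\ge\varepsilon/272=1/(2176\sqrt T)$. ∎
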